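# Covariance functions on graphs and their edges that can be assembled from pieces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two constructions supply covariance functions on arbitrary networks: completely monotone functions of the resistance metric, and Whittle–Matérn fields. We derive the resistance metric and the first-order Whittle–Matérn covariance from one principle, which mentions no metric, differential operator or Markov property. Suppose that the influence of a subnetwork attached at one, two or three points can be summarized by one, three or six real numbers, depending analytically on the edge lengths. If the one-point summary varies along a segment, then the one- and two-point summaries, whatever they are, encode exactly the Green function of $\kappa^2-\Delta$ with Kirchhoff vertex conditions. This fails if seven numbers are allowed. We then classify the analytic covariance models in which a subnetwork acts only through its covariance matrix at the points of attachment. Each is a function of this Green function, of the resistance metric, or of the resistance metric and the total length. Those with unit variance are exactly the non-constant completely monotone functions of the resistance metric.

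## 1. Introduction

Data on roads, rivers and dendrites call for random fields indexed by all points of a network. Anderes, Møller and Rasmussen (2020) showed that geodesic distance is a poor basis for such fields when the network has overlapping cycles, whereas every completely monotone function of the resistance metric is a covariance function. Bolin, Simas and Wallin (2024) gave up isotropy and defined Whittle–Matérn fields through a stochastic differential equation. Further constructions have followed. Bolin and Simas (2026) use the variogram of the first-order Whittle–Matérn field as a metric, and Alegría (2026) introduces a metric on trees that permits smooth fields.

These results produce valid models, but do not say which models there are. In Euclidean space Bochner's theorem answers that question once stationarity is imposed. As Anderes et al. point out, stationarity has no clear meaning on a network. It is therefore not known whether the two main constructions are convenient choices among many, or whether something singles them out.

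In place of stationarity we use a consistency requirement between different networks. A district of a city meets the rest of the street network at a few junctions. We ask that its influence on the rest be described by no more numbers than there are in the covariance matrix of these junctions. Both the resistance metric and the first-order Whittle–Matérn field have this property, by the classical Schur complement or Kron reduction (Dörfler and Bullo, 2013). We prove the converse.

The closest earlier converses that we know are of a different kind. Bolin, Simas and Wallin (2023, 2025) show that isotropy and the Markov property are incompatible on many graphs. Segarra et al. (2019) characterize the shortest-path metric by axioms, and Weihrauch (2017) determines which finite metrics are effective resistances. Chebotarev (2013) shows that consistency at cut points alone leaves room for many graph metrics. Our main tool is a dimension count leading to a Riccati equation. It is inspired by Lie's (1880) classification of transformation groups of the line, although we do not use that result.

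### 1.1. Networks, summaries and modular models

A *network* $\mathcal G$ is a compact connected metric graph of positive total length $\operatorname{len}(\mathcal G)$. Loops and multiple edges are allowed. After subdivision, every network is a graph with Euclidean edges in the sense of Anderes et al. (2020). For a finite connected multigraph $\Gamma$ with edge set $E$ and a non-zero $\ell\in[0,\infty)^E$, let $\Gamma(\ell)$ be the network with these edge lengths, edges of length zero being contracted.

We write $d_R$ for the resistance metric. For $\kappa>0$, the first-order Whittle–Matérn covariance $G_\kappa$ is the reproducing kernel of
$$
\mathcal E_\kappa(f)=\int_{\mathcal G}\big(f'^{\,2}+\kappa^2f^2\big)
$$
on the continuous functions with square integrable derivative.

**Definition 1.** A *covariance model* assigns to every network $\mathcal G$ a positive semi-definite function $K=K_{\mathcal G}$ on $\mathcal G\times\mathcal G$ with the following properties.

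- (a) *Invariance:* $K$ is preserved by isometries of networks.
- (b) *Regularity:* for vertices $u,v$ of $\Gamma$, the map $\ell\mapsto K_{\Gamma(\ell)}(u,v)$ is continuous on $[0,\infty)^E\setminus\{0\}$ and real-analytic on $(0,\infty)^E$.
- (c) *Non-degeneracy:* if $u\ne v$, then $K(u,u)$, $K(u,v)$ and $K(v,v)$ are not all equal.

A *piece* of $\mathcal G$ is a connected subnetwork $\mathcal A$ with a list of distinct *terminals*, including every point where $\mathcal A$ touches the rest of $\mathcal G$. The terminals and the points outside $\mathcal A$ are called *exterior*. A piece is always evaluated as a network in its own right.

**Definition 2.** A *summary* of order $k$ and dimensions $(n_1,\dots,n_k)$ assigns a vector $S(\mathcal G;u_1,\dots,u_j)\in\mathbb R^{n_j}$ to every network with $j\le k$ distinct marked points, such that the following hold.

- (a) *Invariance:* $S$ is preserved by isometries.
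- (b) *Regularity:* $S(\Gamma(\ell);u_1,\dots,u_j)$ is real-analytic on $(0,\infty)^E$, and continuous at every non-zero $\ell\in[0,\infty)^E$ for which the marked vertices remain distinct.
- (c) *Substitution:* if a piece with at most $k$ terminals is replaced by a network with the same summary at its terminals, then all summaries at exterior points are unchanged.

A covariance model is *carried by* $S$ if $K(u,u)$ is a function of $S(\mathcal G;u)$ and $K(u,v)$ is a function of $S(\mathcal G;u,v)$.

**Definition 3.** A covariance model is *$k$-modular* if its own covariance matrices at up to $k$ points form a summary. It is *modular* if this holds for every $k$.

The summary of a modular model has dimensions $(1,3,6,\dots)$. Substitution with one or two terminals is the principle behind the 1-sums, edge merging and parallel reduction in Anderes et al. (2020).

### 1.2. Summary of main results

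The first theorem assumes nothing about the meaning of the numbers in the summary.

**Theorem 1.** *Let $S$ be a summary of order three and dimensions $(1,3,6)$. Suppose that $S(\mathcal G;u)$ is not constant in $u$ for some segment $\mathcal G$. Then there is a $\kappa>0$ such that, over all networks and points,*

- *$S(\mathcal G;u)$ and $G_\kappa(u,u)$ determine each other;*
- *$S(\mathcal G;u,v)$ and the $2\times2$ matrix of $G_\kappa$ at $u,v$ determine each other.*

*Hence every covariance model carried by $S$ has the form*
$$
K(u,v)=F\big(G_\kappa(u,u),\,G_\kappa(u,v),\,G_\kappa(v,v)\big).\tag{1}
$$

The form (1) includes the Whittle–Matérn covariance, its correlation function, and the isotropic models of Bolin and Simas (2026). For modular models we can drop the hypothesis on segments.

**Theorem 2.** *For a covariance model $K$ the following are equivalent.*

- *(I) $K$ is 4-modular.*
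- *(II) $K$ is modular.*
- *(III) $K$ has one of the forms in Table 1, where $F$ does not depend on the network, and the arguments of $F$ can be recovered from $K(u,u)$, $K(u,v)$ and $K(v,v)$.*

*If $K$ is 3-modular and its variance is non-constant on some network, then $K$ is modular and of Whittle–Matérn type.*

| Type | $K_{\mathcal G}(u,v)$ | Variance | Example |
|---|---|---|---|
| Resistance | $F(d_R(u,v))$ | the same on all networks | $\exp(-\beta d_R)$ |
| Length and resistance | $F(\operatorname{len}(\mathcal G),d_R(u,v))$ | depends only on $\operatorname{len}(\mathcal G)$ | $\exp(-\beta d_R)/\operatorname{len}(\mathcal G)$ |
| Whittle–Matérn | as in (1) | varies within a network | $G_\kappa$, $\exp(G_\kappa)-1$ |

*Table 1. The three types of modular covariance model.*

For unit variance we obtain an exact converse to Theorem 1(i) of Anderes et al. (2020), in which isotropy is a conclusion.

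**Theorem 3.** *The modular covariance models with unit variance are exactly the functions $C(d_R(u,v))$, where $C$ is completely monotone on $[0,\infty)$, non-constant, and $C(0)=1$.*

The number six in Theorem 1 and the number four in Theorem 2 are optimal. We do not determine which $F$ give positive semi-definite functions in the last two rows of Table 1, and we do not treat models that are non-analytic in the edge lengths.

### 1.3. Outline of the remaining sections

Section 2 assigns an additive *load* to each dead end and shows that loads travel along edges according to a Riccati equation. Section 3 treats a non-constant right-hand side of this equation and proves Theorem 1. Section 4 treats a constant right-hand side and derives the resistance metric. Section 5 proves Theorems 2 and 3, and Section 6 discusses optimality. Two technical proofs are in the Appendix.

## 2. Loads and their transport along edges

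### 2.1. Notation and terminology

Fix a summary $S$ of order at least three with $(n_1,n_2,n_3)=(1,3,6)$. Two networks with terminals are *equivalent* if their summaries agree. Substitution remains valid when some terminals of a piece are identified in the surrounding network: join them by edges whose lengths tend to zero.

We call $\Gamma(\ell)$ *small* if $\ell$ lies in a suitable neighbourhood of $0$, which may depend on $\Gamma$. The phrase "by analyticity" refers to the identity theorem on a connected parameter set, followed if necessary by a passage to its boundary.

A *pointed network* has one terminal. Let $M\subseteq\mathbb R$ be the set of summaries of pointed networks. Joining two pointed networks at their terminals defines a commutative and associative operation $\oplus$ on $M$. Either network can be contracted within their union, so $M$ is an interval. Until Section 4 we assume that $M$ is not a single point.

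### 2.2. Loads

**Proposition 1.** *There are intervals $M_+\subseteq M$ and $I\supseteq(0,\infty)$, and a homeomorphism $Y:M_+\to I$ with inverse $\upsilon$, such that the following hold. To attach a load $y\in I$ at a point means to attach there a pointed network with summary $\upsilon(y)$.*

- *(i) $Y(m\oplus n)=Y(m)+Y(n)$. Small pointed networks have summaries in $M_+$, and $Y\to0$ as $\ell\to0$.*
- *(ii) Either $M_+=M$, or $M_+$ is a component of $M\setminus\{z\}$, where $z\oplus m=z$ for all $m\in M$ and $\upsilon(y)\to z$ as $y\to\infty$. For $n\in M_+$, the map $m\mapsto m\oplus n$ is increasing on $M$.*
- *(iii) All summaries are jointly analytic in positive edge lengths and loads interior to $I$. So is the value of $Y$ at a point, where it is defined, and $\upsilon$ is analytic on the interior of $I$. Summaries are jointly continuous in lengths and non-negative loads, load zero meaning that nothing is attached.*
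- *(iv) If two networks become equivalent when the same positive loads are attached at corresponding terminals, then they are equivalent.*

The proof is in Appendix A.1. We write $Y(u)$ for $Y(S(\mathcal G;u))$.

### 2.3. The Riccati equation

Attach a load $m>0$ to one end of a segment of length $t$, and let $T_t(m)$ be the value of $Y$ at the other end. This is defined until the summary first leaves $M_+$. Substitution gives $T_{t+t'}=T_t\circ T_{t'}$, and $T_t(m)\to m$ as $t\to0$.

**Proposition 2.** *There is a polynomial $\varphi(y)=a+by+cy^2$ such that*
$$
\partial_tT_t(m)=\varphi(T_t(m)).\tag{2}
$$
*Moreover $c\le0$, and $a\ge0$ if $c<0$. In particular, $T_t(m)$ is defined for all $t$.*

*Proof.* Fix a compact interval in $(0,\infty)$. For small $t_0$, the map $T_{t_0}$ is analytic and non-constant on it. Near any $m$ with $T_{t_0}'(m)\neq0$ we have $T_t=T_{t_0}^{-1}\circ T_{t_0+t}$, so $T_t(m)$ is analytic up to $t=0$. Hence $\varphi(m)=\partial_tT_t(m)|_{t=0}$ defines a meromorphic function on $(0,\infty)$. Below we stay near points where this local description holds.

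Consider a *tripod*, that is, a star with three arms whose leaves are the terminals. Give it arm lengths $t_i$, leaf loads $s_i$ and central load $s$. With further loads $m_1,m_2$ at leaves 1 and 2, the value of $Y$ at leaf 3 is
$$
R_3(m_1,m_2)=s_3+T_{t_3}\big(s+T_{t_1}(s_1+m_1)+T_{t_2}(s_2+m_2)\big).
$$
Define $R_1,R_2$ in the same way. The triple of functions $R=(R_1,R_2,R_3)$ is determined by the six numbers in the summary.

The derivatives of $R$ with respect to the seven parameters must be linearly dependent. Otherwise finitely many values of $R$ would determine the parameters locally. The summary would then inject an open subset of $\mathbb R^7$ continuously into $\mathbb R^6$, which is impossible.

Take $t_1=t_2=t_3=t$ and express this dependence in terms of $\partial_s$, $\partial_{t_i}$ and $t^{-1}(\partial_{s_i}-\partial_s)$, with a coefficient vector of norm one. Let $t\to0$ along a subsequence. We obtain a non-zero vector $(r,\alpha_1,\alpha_2,\alpha_3,\beta_1,\beta_2,\beta_3)$ such that
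$$
r+\sum_{i=1}^2\big\{\alpha_i\varphi(Z_i)+\beta_i\varphi'(Z_i)\big\}+\alpha_3\varphi(Z)-\beta_3\varphi'(Z)=0,
$$
where $Z_i=s_i+m_i$ and $Z=s+Z_1+Z_2$. The same holds with the indices permuted.

Differentiating in both $Z_1$ and $Z_2$ gives $(\alpha_3\varphi-\beta_3\varphi')''=0$. It follows that $(\alpha_i\varphi+\beta_i\varphi')''=0$ for $i=1,2$. Permuting the indices, we get $\alpha_i\varphi''=\beta_i\varphi'''=0$ for all $i$. The $\alpha_i$ and $\beta_i$ do not all vanish, since then $r=0$ too. Thus $\varphi'''=0$.

Equation (2) holds on an open set, and hence everywhere by analyticity. The sign conditions are proved in Appendix A.2. ∎

## 3. The Whittle–Matérn covariance

In this section $\varphi$ is non-constant. We show that this implies the conclusion of Theorem 1.

### 3.1. Responses and standard networks

The *responses* of a network with terminals $1,\dots,j$ are the values $Y(1),\dots,Y(j)$, regarded as functions of large loads $m_1,\dots,m_j$ attached at the terminals. The summary determines the responses.

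A *standard network* is a segment ($j=2$) or a tripod ($j=3$) with loads only at its leaves. It has $j(j+1)/2$ parameters. We allow its loads to be arbitrary real numbers. An equivalence involving negative loads is understood to hold after large loads are added at the terminals of both sides. This is consistent by Proposition 1(iv).

*Case $c=0$.* Here $b\neq0$ and $T_t(m)=T_t(0)+e^{bt}m$. The responses of a loaded star are affine functions of the $m_l$, with slope matrix $(e^{b\,d_{il}})$, where $d_{il}$ is the path length between the terminals. The slopes determine the lengths in a standard network.

The slope matrix is invertible. This is clear for $j=2$. For $j=3$, with $r_i=e^{bt_i}$, its determinant is
$$
\prod_i(1-r_i^2)\Big(1+\sum_i \frac{r_i^2}{1-r_i^2}\Big)\ne0,
$$
because the terms of the sum are either all positive or all below $-1$. So every loaded star with two or three arms has the responses of exactly one standard network, whose loads depend affinely on its own.

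*Case $c<0$.* Rescale $Y$ so that $c=-1$, and write $\varphi(y)=\kappa^2-(y-\gamma)^2$. Since $a\ge0$, we may take $\kappa\ge|\gamma|$. Put
$$
q(t)=\kappa\coth\kappa t,\qquad w(t)=\kappa/\sinh\kappa t,
$$
both equal to $1/t$ if $\kappa=0$. Then $q^2-w^2=\kappa^2$, and solving (2) gives
$$
T_t(m)=q(t)+\gamma-\frac{w(t)^2}{q(t)-\gamma+m}.\tag{3}
$$
Let $Q$ be symmetric with negative off-diagonal entries. We say that the responses *have matrix* $Q$ if
$$
Y(i)=2\gamma+1\big/\big((Q+\operatorname{diag}m)^{-1}\big)_{ii}.
$$
Expansion for large $m$ shows that the responses determine $Q$. By (3), a segment of length $t$ with end loads $s_1,s_2$ has matrix
$$
Q_{ii}=q(t)-\gamma+s_i,\qquad Q_{12}=-w(t).\tag{4}
$$
A star with $j\in\{2,3\}$ arms, leaf loads $s_i$ and central load $s$ has matrix
$$
Q_{il}=(q_i-\gamma+s_i)\delta_{il}-\frac{w_iw_l}{D},\qquad D=\sum_iq_i+(j-2)\gamma+s,\tag{5}
$$
where $q_i=q(t_i)$ and $w_i=w(t_i)$.

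Every such $Q$ of size two or three belongs to exactly one standard network, whose parameters are analytic in $Q$. For $j=2$ this is clear from (4). For $j=3$, write $-Q_{il}=\omega_i\omega_l$ for $i\neq l$, with $\omega_i>0$. Then $w_i=\omega_i\sqrt D$, where
$$
D=\gamma+\sum_i\sqrt{\kappa^2+\omega_i^2D}.
$$
The right-hand side is strictly concave and sublinear in $D$. It is non-negative at $D=0$, with infinite slope there if it vanishes. So there is a unique positive root, and it is simple. The diagonal of $Q$ then determines the loads.

The next lemma shows that the responses in turn determine the summary.

**Lemma 1.** *Let $\mathcal A$ be a loaded network with two or three terminals, which are leaves on distinct edges. Obtain $\mathcal A_\epsilon$ by multiplying by $\epsilon$ all loads, and all lengths except those of the terminal edges. Suppose that for $0<\epsilon\le1$ the responses of $\mathcal A_\epsilon$ are those of a standard network $\mathcal S_\epsilon$ whose parameters are analytic in $\epsilon$. Then $\mathcal A$ is equivalent to $\mathcal S_1$.*

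*Proof.* On standard networks with positive loads, the summary is a continuous injection from an open subset of $\mathbb R^{j(j+1)/2}$ into $\mathbb R^{j(j+1)/2}$. By invariance of domain, its image is open.

Add load 1 at each terminal of $\mathcal A_\epsilon$. As $\epsilon\to0$, its summary converges to a point of this image. So for small $\epsilon$, $\mathcal A_\epsilon$ is equivalent to a standard network. That network has the same responses, so it is $\mathcal S_\epsilon$.

Fix a small $\epsilon_0$, and add terminal loads so large that the loads of $\mathcal S_\epsilon$ become positive for all $\epsilon\in[\epsilon_0,1]$. By analyticity the equivalence extends to $\epsilon=1$. ∎

In particular, two loaded stars with two or three arms are equivalent if their responses agree.

### 3.2. Closing a loop

Let $\Lambda(L)$ be the value of $Y$ on a cycle of small circumference $L$. By Proposition 1(i), $\Lambda(L)\to0$ as $L\to0$. We obtain information on cycles by taking two equivalent tripods and identifying leaves 1 and 2 in each.

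**Lemma 2.** *The case $c=0$ does not occur. In the case $c=-1$ we have $\gamma=0$ and $\Lambda(L)=2\kappa\tanh(\kappa L/2)$.*

*Proof.* Suppose $c=0$, take all arms of the same small length $t$, and put $r=e^{bt}\ne1$. A central load $\delta>0$ is equivalent to the load $\delta'=r\delta/(1+2r^2)$ at each leaf. Identify leaves 1 and 2.

In the first tripod, $Y(3)=T_t(\Lambda(2t)+\delta)$. In the second, the cycle is a path of length $2t$ with load $2\delta'$ at its midpoint. This load is equivalent to the load $2\delta'r/(1+r^2)$ at each end of the path. Hence
$$
r\delta=\delta'+\frac{4r^2\delta'}{1+r^2}.
$$
This gives $r=1$, a contradiction.

Now let $c=-1$. Define $g(x)$ for large $x$ by
$$
\Lambda(L)=2\gamma+2q(L)-g(w(L)).
$$
Take a tripod with $t_1=t_2$ small, leaf loads $s_i=1$ and a large central load $s$. Identify leaves 1 and 2. The cycle is a path with load $s_1+s_2$ at its midpoint. By (4) and (5), this path is equivalent to a segment of length $L$ with end loads $q_1-x-q(L)$, where
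$$
w(L)=x=\frac{w_1^2}{2q_1+s_1+s_2}.
$$
Negative end loads are absorbed by $s$. After this substitution the cycle is an unloaded loop at the centre, and (3) yields
$$
Y(3)=s_3+q_3+\gamma-\frac{w_3^2}{D-2x-g(x)},\tag{6}
$$
with $D$ as in (5) for the tripod.

For $\lambda$ near 1, change the tripod so that $w_i$ becomes $\lambda w_i$ and $D$ becomes $\lambda^2D$, while $q_i+s_i$ stays fixed. The matrix (5) is unchanged, so the new tripod is equivalent to the old one. The number $x$ becomes $\lambda^2x$. Thus (6) gives $g(\lambda^2x)=\lambda^2g(x)$.

All large $x$ arise in this way, so $g(x)=g_0x$ for a constant $g_0$. Since $q(L)$ and $w(L)$ are both $1/L+O(L)$, the condition $\Lambda(L)\to0$ forces $g_0=2$ and $\gamma=0$. Finally, $2q(L)-2w(L)=2\kappa\tanh(\kappa L/2)$. ∎

### 3.3. General networks

**Proposition 3.** *If $\varphi$ is non-constant, the conclusion of Theorem 1 holds.*

*Proof.* Consider a network with non-negative loads $m_x$, not all zero. Let $G$ be the reproducing kernel of $\mathcal E_\kappa(f)+\sum_xm_xf(x)^2$. We claim that
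$$
S(\mathcal G;u)=\upsilon\big(1/G(u,u)\big).\tag{7}
$$

For a network with terminals, let $Q$ be the matrix of the quadratic form obtained by minimizing this energy with prescribed terminal values. Replacing a piece by another with the same $Q$ leaves $G$ unchanged at exterior points. Because $\gamma=0$, formulas (4) and (5) give this $Q$ for segments and stars. For a general network, (7) implies that the responses have matrix $Q$.

The quantity $1/G(u,u)$ is the minimal energy subject to $f(u)=1$. It is additive under joining at $u$, is transported along edges by (3), and equals $2\kappa\tanh(\kappa L/2)$ on a cycle. So (7) holds for loaded trees. By Lemma 2 and analyticity, it also holds at the free end of a segment whose other end carries a loop and a load.

Next take a loaded tripod with two leaves identified, and let $u$ be the third leaf. If the central load is large, the substitution in Lemma 2 reduces this network to the previous one and preserves both sides of (7). By analyticity, (7) holds for all central loads.

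We now use induction on the number of independent cycles of $\mathcal G$, not counting those hidden in loads. By continuity we may assume that $u$ is a leaf. Cut $\mathcal G$ open at an unloaded interior point of an edge lying on a cycle. This gives a network $\mathcal A$ with one cycle fewer, and with leaves $u,p,p'$.

The matrix $Q$ of $\mathcal A$ at these leaves has negative off-diagonal entries, by the maximum principle. By the induction hypothesis, the responses of each $\mathcal A_\epsilon$ have its own matrix $Q$, which is analytic in $\epsilon$. Lemma 1 shows that $\mathcal A$ is equivalent to the standard tripod with the same $Q$.

Add large loads at the three leaves, substitute this tripod, and identify $p$ with $p'$. The case already treated gives (7) for $\mathcal G$ with these added loads. Analyticity lets us remove them. This proves (7).

If $\kappa=0$, letting all loads tend to zero in (7) shows that all pointed networks have the same summary. This contradicts our assumption on $M$. So $\kappa>0$ and $S(\mathcal G;u)=\upsilon(1/G_\kappa(u,u))$, with $\upsilon$ injective.

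Finally let $u\ne v$. The summary $S(\mathcal G;u,v)$ determines the responses and hence $Q$, which is the inverse of the matrix of $G_\kappa$ at $u,v$. Conversely, Lemma 1 shows that $(\mathcal G;u,v)$ is equivalent to the standard segment with matrix $Q$. If $u,v$ are not leaves, attach short edges at them and let their lengths tend to zero. Two networks with the same $Q$ are therefore equivalent, by Proposition 1(iv). ∎

*Proof of Theorem 1.* The hypothesis implies that $M$ is not a single point. If $\varphi\equiv a$, then $Y=at$ at every point of a segment of length $t$, which is also excluded. Apply Proposition 3. ∎

## 4. The resistance metric

Now let $S$ consist of the covariance matrices of a 3-modular model. Assume that $\varphi\equiv a$, or that $M$ is a single point. In the latter case dead ends have no effect, as one sees by shrinking them. The arguments below then apply with $a=0$, $\upsilon$ constant and all loads ignored.

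### 4.1. An effective length

A segment of length $t$ with load $m$ at one end has $Y=at+m$ at both ends. Its covariance matrix is therefore unchanged when the ends are interchanged. By substitution, a load can be moved along any edge without changing covariances. So only the total load on a network matters, and a dead end acts as a load.

Let $H(t,y)$ be the covariance between the ends of a segment of length $t$, loaded so that $Y=y$. It is analytic for $t>0$ and $y>\max(0,at)$, and $H(0,y)=\upsilon(y)$.

Write $\mathcal A\sim\mathcal A'$ if the two networks become equivalent after suitable, possibly different, loads are added. Substitution respects this relation.

**Lemma 3.** *Suppose that the variance is constant on each network $\Gamma(\ell)$. For small $\ell$ and vertices $u\ne v$, there is a unique $d(u,v)>0$ such that $(\Gamma(\ell);u,v)\sim$ a segment of length $d(u,v)$. This length is analytic for positive $\ell$, and continuous up to the boundary, with value zero where $u$ and $v$ coincide.*

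*Proof.* By non-degeneracy we can choose $t_0>0$ and a large $y_0$ with $\partial_tH(t_0,y_0)\ne0$. Attach an edge of length $t_0$ at $u$, and a load that brings $Y$ to $y_0$. For small $\ell$, the covariance between $v$ and the new leaf is close to $H(t_0,y_0)$. It therefore equals $H(t_0+d,y_0)$ for a small real $d$. The implicit function theorem gives the stated regularity of $d$.

By substitution, the corresponding identity holds for attached edges of length $t\ge t_0$ and large $y$. By analyticity it holds for $t>\max(0,-d)$. If $d\le0$, letting $t\downarrow-d$ gives two distinct points with covariance and variances all equal to $\upsilon(y)$. This contradicts non-degeneracy. So $d>0$, and we let $t\downarrow0$.

For uniqueness, suppose that segments of lengths $t<t'$ are related by $\sim$. Then $H(t+h,y)=H(t'+h,y)$ for $h\ge0$ and large $y$. Continuing to $h=-t$ gives the same contradiction. ∎

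The lengths $d$ add in series, ignore dead ends, and equal path length on trees. Put $\nu(L)=\Lambda(L)-aL$.

**Lemma 4.** *The variance is constant on every network. If $\mathcal G$ arises from a small network $\mathcal A$ by identifying $p$ and $p'$, then*
$$
Y(\mathcal G)=Y(\mathcal A)+\nu\big(d_{\mathcal A}(p,p')\big).\tag{8}
$$

*Proof.* The first assertion holds for trees, and we use induction on the number of independent cycles. It suffices to compare two leaves $u,u'$ of $\mathcal G$. Cut an edge on a cycle to obtain $\mathcal A$, with new leaves $p,p'$.

Take $\mathcal A$ small, with all other edges much shorter than those at $u,u',p,p'$. The three lengths $d$ between $u,p,p'$ then satisfy the strict triangle inequalities. So $\mathcal A\sim$ a tripod at these points. Identifying $p$ with $p'$ turns two arms, of total length $d_{\mathcal A}(p,p')$, into a loop. Hence $Y(u)$ equals the right-hand side of (8), and the same holds for $u'$.

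The two variances thus agree on an open set of edge lengths, and so everywhere. For a general small $\mathcal A$, formula (8) follows by substituting a segment at the terminals $p,p'$. ∎

### 4.2. The parallel law

From here on the model is 4-modular. Let $P(s,t)$ be the length $d$ across two small parallel edges of lengths $s$ and $t$.

**Lemma 5.** *For small arguments, $P(s,t)=st/(s+t)$ and $\nu=0$.*

*Proof.* Put $\theta(t)=P(t,t)$. Take a triangle with apex $u$, base points $p,p'$, two sides of length $s$ and base of length $h$. Put
$$
\eta=\tfrac12P(h,2s),\qquad \xi=P(s,s+h)-\eta .
$$
After an edge of length $t_0>|\xi|$ is attached at $u$, the triangle is related by $\sim$ to a tripod with arms $\xi+t_0,\eta,\eta$.

Join $p$ and $p'$ to a new point $v$ by edges of length $t$. Substituting the tripod gives $d(u,v)=\xi+\theta(\eta+t)$. At $t=0$ the base becomes a dead end, so
$$
\theta(s)=\xi+\theta(\eta).\tag{9}
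$$
For fixed $s,t>0$, the length $d(u,v)$ is therefore
$$
W(h)=\theta(s)+\theta(\eta+t)-\theta(\eta),\qquad W(0)=\theta(s)+\theta(t).
$$

Now add an edge of length $\delta$ from $u$ to $v$. By symmetry, $d(u,p)=d(u,p')$ and $d(v,p)=d(v,p')$. For sufficiently small $h$ and $\delta$, continuity gives
$$
d(u,v)+d(p,p')<d(u,p)+d(v,p').
$$
After edges are attached at $u$ and $v$, the six lengths between the four terminals are thus those of a tree. In this tree, the path between $p$ and $p'$ is disjoint from the path between the other two terminals. Identifying $p$ with $p'$ in the tree only changes a dead end. By 4-modularity, the identification leaves $d(u,v)$ unchanged in the original network too. That is,
$$
P(W(h),\delta)=P(W(0),\delta).
$$

The function $P(\cdot,\delta)$ is analytic and non-constant, so its level sets are discrete. Hence $W(h)=W(0)$ for small $h$. As $h$ varies, $\eta$ covers an interval starting at zero. Thus $\theta(\eta+t)=\theta(\eta)+\theta(t)$ for each small $t$ and all sufficiently small $\eta$. It follows that $\theta(t)=\lambda t$ for some $\lambda>0$.

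Fix a small $L$ and put $\psi(s)=P(s,L-s)$. Equation (9), with $L=2s+h$, becomes the Takagi-type equation
$$
\psi(s)=\lambda s+\tfrac12(1-\lambda)\psi(2s),\qquad0<s\le L/2 .\tag{10}
$$
If $\lambda=1$, analyticity gives $\psi(s)=s$ on $(0,L)$, contradicting $\psi(s)=\psi(L-s)$.

So $\lambda\ne1$, and (10) extends $\psi$ analytically across $L$. By symmetry $\psi$ extends across $0$ as well. Comparing Taylor coefficients in (10) gives $\psi'(0)=1$, and shows that the coefficient of $s^n$, $n\ge2$, vanishes unless $2^{n-1}(1-\lambda)=1$. Thus $\psi(s)=s+c_ns^n$ for a single $n$. Symmetry about $L/2$ forces $n=2$ and $c_2=-1/L$, which is the stated law.

Finally, identify two antipodal points of a cycle of circumference $2L$. The result consists of two loops of length $L$, so (8) gives
$$
\nu(2L)+\nu(L/2)=2\nu(L).
$$
The sequence $\nu(2^{-j}L)$ is therefore arithmetic. It tends to zero, so it vanishes. ∎

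### 4.3. General networks

**Proposition 4.** *On every network with a large total load $N$, put $y=a\operatorname{len}(\mathcal G)+N$. Then*
$$
K(u,u)=\upsilon(y),\qquad K(u,v)=H(d_R(u,v),y).\tag{11}
$$

*Proof.* This holds for trees. It holds for cycles by Lemma 5 and analyticity.

Suppose two networks satisfy (11) and have the same resistances between at most four terminals. Then one may replace the other, with the load adjusted to keep $y$ fixed, and both sides of (11) are unchanged at exterior points. In particular we may remove loops and pendant edges, make series and parallel reductions, and replace a triangle by its electrically equivalent star.

These moves reduce any network with at most four vertices to a segment between two prescribed vertices $u,v$. Indeed, after parallel edges are merged, any other vertex of degree at most two can be eliminated. If both other vertices have degree three, first replace the triangle that they form with $u$ by a star. So (11) holds at the vertices of all such networks.

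Proceed by induction on the number of independent cycles. Cut $\mathcal G$ open to obtain $\mathcal A$, with new leaves $p,p'$. By Kron reduction, some network with vertex set $\{u,v,p,p'\}$ has the same resistances between these points as $\mathcal A$. Substitute it and identify $p$ with $p'$. The result has at most four vertices, so (11) follows. ∎

## 5. Modular covariance models

*Proof of Theorem 2.* Clearly (II) implies (I). Assume (I). If $M$ is not a point and $\varphi$ is non-constant, Proposition 3 gives (III) with the Whittle–Matérn type.

Otherwise Proposition 4 applies. If $M$ is a point, then $K$ is a function of $d_R$. This function is injective, by the uniqueness argument in Lemma 3.

If $M$ is not a point, (11) and Proposition 1(iv) show that $K(u,v)$ is a function of $a\operatorname{len}(\mathcal G)$ and $d_R(u,v)$. In particular $a\ne0$, since otherwise all variances would agree. By (11), the variance determines $\operatorname{len}(\mathcal G)$, and the covariance then determines $d_R$. This proves (III).

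Assume (III). In the Whittle–Matérn case, the terminal covariance matrix of a piece determines its terminal matrix of $G_\kappa$. The inverse of that matrix is the minimal energy of the piece as a function of the terminal values. Energies add under gluing, so substitution preserves $G_\kappa$, and hence $K$, at exterior points.

In the other two cases we use the energy $\int f'^{\,2}$. The resistances between the terminals determine its minimum, because the Green matrix grounded at terminal 1 has entries $\frac12(d_R(1,i)+d_R(1,l)-d_R(i,l))$. Total lengths also add. Thus (II) holds.

For the last assertion, Lemma 4 uses only 3-modularity. So a variance that is non-constant on some network forces $\varphi$ to be non-constant, and Proposition 3 applies. ∎

*Proof of Theorem 3.* A modular model with unit variance is of resistance type by Theorem 2, say $K=C(d_R)$. The function $C$ is continuous, bounded and non-constant.

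To see that it is completely monotone we use the familiar averaging over the arms of a star; compare Haagerup and Knudby (2015). On a star with $n$ arms, average the field over the $n$ points at distance $s$ from the centre. These averages have covariance
$$
\frac1nC(|s-t|)+\Big(1-\frac1n\Big)C(s+t).
$$
Letting $n\to\infty$ shows that $C(s+t)$ is positive semi-definite on $(0,\infty)$. By Widder (1934), a continuous function with this property is the two-sided Laplace transform of a positive measure. Boundedness puts the measure on $[0,\infty)$. Hence $C$ is completely monotone.

Conversely, let $C$ be completely monotone and non-constant. Then $C(d_R)$ is positive definite by Theorem 1(i) of Anderes et al. (2020). The function $C$ is strictly decreasing, and analytic on $(0,\infty)$. The resistance is rational in positive edge lengths. It is continuous up to the boundary, since by Thomson's principle it is the minimum of $\sum_e\ell_ei_e^2$ over the compact set of unit flows with $|i_e|\le1$. So $C(d_R)$ is a covariance model, and it is modular by Theorem 2. ∎

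## 6. Optimality and restrictions on modular models

Consider the Ising model on a network, with spins $\pm1$ and the transfer matrix
$$
\exp\left\{t\begin{pmatrix}h&\beta/2\\ \beta/2&-h\end{pmatrix}\right\},\qquad \beta>0,
$$
on an edge of length $t$. A piece acts on its surroundings through the joint law of its terminal spins. These laws form a summary of dimensions $(1,3,7,\dots)$.

**Proposition 5.** *Theorem 1 fails for dimensions $(1,3,7)$, and 4-modularity cannot be replaced by 3-modularity in Theorem 2(I).*

*Proof.* Let $h>0$. The additive coordinate is half the log-odds of the spin, and the transfer matrix gives
$$
\varphi(y)=h-\tfrac12\beta\sinh2y.
$$
The one-point summary varies along a segment. If it were equivalent to $G_\kappa(u,u)$, the two positive additive coordinates would be proportional, and $\varphi$ would be quadratic. It is not.

Let $h=0$. By the symmetry under a global change of sign, the covariance matrix determines the law of up to three spins. So the spin covariance is a 3-modular model with unit variance. It equals $e^{-\beta t}$ at distance $t$ on a segment. On a cycle of circumference $L$ it equals
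$$
\frac{\cosh\beta(t-L/2)}{\cosh(\beta L/2)},
$$
which differs from $e^{-\beta t(L-t)/L}$. Hence it is not of a type in Table 1. ∎

Theorem 3 also shows that modularity and unit variance together rule out short-range dependence on street grids.

**Corollary 1.** *For every modular covariance model with unit variance there are $c_0,\alpha>0$ with the following property. On every $n\times n$ square grid with unit edges, vertices at geodesic distance $r\ge1$ have correlation at least $c_0r^{-\alpha}$.*

*Proof.* Write $C(t)=\int e^{-\sigma t}\mu(d\sigma)$ and choose $\sigma_0$ with $\mu([0,\sigma_0])>0$. Then $C(t)\ge\mu([0,\sigma_0])e^{-\sigma_0t}$. On square grids, $d_R\le c_1(1+\log r)$ with an absolute constant $c_1$ (Lyons and Peres, 2016, Chapter 2). ∎

## Appendix A. Proofs

### A.1. Proof of Proposition 1

*Continuity and cancellation.* Every compact subinterval of $M$ is covered by the summaries along a compact path of edge lengths on one multigraph. By compactness, $\oplus$ is continuous. Also $m\oplus n\to m$ when $n$ is the summary of a shrinking network.

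Call $n$ *absorbing* if $n\oplus M=\{n\}$. There is at most one such element, denoted by $z$. For any other $n$, the set $n\oplus M$ is a non-degenerate interval.

Suppose $m\oplus n=m'\oplus n$ with $n$ not absorbing. Then $m\oplus n'=m'\oplus n'$ for all $n'\in n\oplus M$. Choose a pointed network $\Gamma(\ell)$ whose summary is interior to this interval. The equality holds for an open set of $\ell$, hence for all $\ell$, and letting $\ell\to0$ gives $m=m'$. Thus $m\mapsto m\oplus n$ is injective on $M$.

*The additive coordinate.* If there is no $z$, put $M_+=M$. If $z$ is an endpoint of $M$, put $M_+=M\setminus\{z\}$.

If $z$ is interior, adding $n\neq z$ either preserves or exchanges the two sides of $z$, and which it does is locally constant in $n$. Small networks preserve the sides. The elements of both sides cannot do so, since the sum of one from each side would lie on both. Let $M_+$ be the side whose elements preserve the sides.

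In every case $M_+$ is an interval closed under $\oplus$, and it contains the summaries of small networks. Adding $n\in M_+$ is increasing on $M$, since the direction of monotonicity is constant in $n$ and small networks act nearly as the identity.

A continuous, associative and cancellative operation on a non-degenerate real interval is conjugate, by a homeomorphism, to addition on an interval (Aczél, 1949; Craigen and Páles, 1989). This gives $Y$ and assertion (i).

If $z$ exists, then $m\oplus n\to z$ as $n\to z$, so $|Y(n)|\to\infty$. Choose the sign of $Y$ so that $Y(n)\to+\infty$. If there is no $z$, choose the sign so that $I$ is unbounded above. Since $0$ is in the closure of $I$, we have $I\supseteq(0,\infty)$. Since $I$ is closed under addition, either $I\subseteq[0,\infty)$ or $I=\mathbb R$. This proves (ii).

*Analyticity.* There are countably many multigraphs. By Sard's theorem, almost every $m\in M_+$ is attained where the summary has non-zero gradient in the edge lengths. Near such an $m$, there is an analytic curve of pointed networks parametrized by their summary.

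Near a pair of such values, $\oplus$ is analytic and strictly monotone in each argument. Moving the pair slightly to $(m_0,n_0)$, we may assume that both partial derivatives are non-zero. Given $m,m'$ near $m_0$, solve
$$
m_0\oplus n=m'\oplus n_0,\qquad x\oplus n_0=m\oplus n
$$
for $n$ and then $x$. The solution $x$ is analytic in $(m,m')$, and $Y(x)=Y(m)+Y(m')-Y(m_0)$. So $(m,m')\mapsto x$ is an analytic local group law. Its continuous one-parameter subgroup $h\mapsto\upsilon(Y(m_0)+h)$ is therefore analytic, with non-zero derivative.

The points $m_0$ obtained in this way are dense. Every interior point $y$ of $I$ is the sum of one such $Y(m_0)$ and an element of $I$. Hence the loads near $y$ are realized by an analytic curve of networks. This proves the analyticity of $\upsilon$ and of all summaries. To see that $Y(u)$ is analytic, add at $u$ a fixed load that brings $Y(u)$ to a point where $\upsilon'\ne0$.

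*Vanishing loads.* Take a pointed multigraph with non-constant summary. Its small networks realize a non-degenerate interval of loads with $0$ in its closure. If $I\subseteq[0,\infty)$, all sufficiently small positive loads are realized by arbitrarily small networks, and continuity at load zero follows from Definition 2(b). If $I=\mathbb R$, the loads near zero are realized by an analytic curve, and shrinking the same networks shows that load zero has no effect. This proves (iii).

For (iv), equivalence persists when the loads are increased. By analyticity it holds for all positive loads, and we let them tend to zero. ∎

### A.2. The sign conditions in Proposition 2

Suppose $c>0$. For large $m$, the solution $T_t(m)$ of (2) has a simple pole at some $t_0>0$, with
$$
T_t(m)=\frac1{c(t_0-t)}+O(1).
$$
Let $\sigma(t)$ be the summary at the free end of the loaded segment. It is analytic and non-constant for $t>0$. By Proposition 1(ii), $z$ exists and $\sigma(t_0)=z$.

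Define $h(t)$ by $T_{h(t)}(m)=T_t(m)+1$. This function extends analytically across $t_0$, with
$$
h(t)=t+c(t-t_0)^2+O(|t-t_0|^3).
$$
The identity $\sigma(t)\oplus\upsilon(1)=\sigma(h(t))$ holds to the left of $t_0$, and hence also to the right. Just to the right of $t_0$, we have $h(t)>t$ and $\sigma$ is strictly monotone. So adding $\upsilon(1)$ moves $x=\sigma(t)$ strictly away from $z$.

Since adding $\upsilon(1)$ is increasing, all its iterates move $x$ further away from $z$. But these iterates are $x\oplus\upsilon(n)$, which converge to $x\oplus z=z$. This contradiction gives $c\le0$.

Suppose $c<0$ and $a<0$. Small positive loads then flow to negative values, so $I=\mathbb R$. By analyticity, (2) holds for negative loads too. Sufficiently negative loads flow to $-\infty$ in finite time. During that time the summary stays in a compact subset of $M$, on which $Y$ is bounded below by Proposition 1(ii). This is a contradiction, so $a\ge0$. ∎
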